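# The Critical Level of Trust in Federated Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

*Federated Thompson sampling* (FTS) lets agents collaborate in *Bayesian optimization* (BO) without sharing data. An agent queries the maximizer of its own posterior sample with probability $p_t$, and the maximizer of another agent's sample otherwise. Existing guarantees require $p_t\to1$, as a precaution against agents with different objectives. This paper asks how low $p=\lim p_t$ can be when all $m$ agents optimize the same function and all of them run FTS.

On a finite domain, we find a sharp transition. Above a critical value of $p$, every agent almost surely has exactly the regret constant of solitary Thompson sampling. Below it, apart from finitely many values of $p$, the group almost surely does worse than without communication. We (a) show that $p\ge1/2$ is safe on every network, (b) prove that the critical value is $\lambda/(1+\lambda)$ on every reversible network with smallest eigenvalue $-\lambda$, and identify the outcomes that occur below it, and (c) prove that the critical value is $\lfloor m/2\rfloor/m$ on the directed ring. Below the latter value, the total regret is an integer multiple of $1/p$ times that of one solitary agent, and for odd $m$ every agent's normalized query counts oscillate forever.

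## 1 Introduction

*Bayesian optimization* (BO) maximizes an expensive black-box function through sequential queries, and *Thompson sampling* (TS) [19] is one of its standard query rules. Dai, Low and Jaillet [7] brought TS to the federated setting with *federated Thompson sampling* (FTS). Each agent keeps its observations private and sends out a function sampled from its posterior. In round $t$, an agent follows its own sample with probability $p_t$ and another agent's sample with probability $1-p_t$.

The analyses of FTS [7, 8] let $p_t\to1$, so that advice from dissimilar agents is eventually ignored. They take the viewpoint of one target agent and charge a worst-case error for every piece of advice it follows. For constant $p_t<1$, the bound of [7] is therefore linear in the horizon, even if all objectives coincide.

However, FTS also allows all agents to optimize concurrently [7, Section 3.1], and this closes a loop. One agent's samples determine another's data, which determine the samples that come back. We ask what this loop does in the most favorable case: **if the agents are honest and identical, how much can they afford to trust each other?**

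One might expect any level of trust to be harmless, since by symmetry a neighbor's sample is as good as one's own. This is false. An agent who knows little about a bad input keeps recommending it. The others test the input, learn that it is bad, and stop recommending it. The first agent then receives even fewer reasons to test it. If self-trust is low, this feedback breaks the symmetry, and well-informed agents keep paying for the doubts of a poorly informed one.

There are two main difficulties in making this precise. Firstly, mistakes become rare at rates that depend exponentially on the histories of all agents. We show that, on a logarithmic clock, the query counts follow a deterministic path reflected in an orthant. Secondly, the harmless path solves the limiting equations for *every* $p$, so no law of large numbers can detect the transition. We prove that observation noise almost surely drives the system away from this path below the critical value.

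To our knowledge, the results are the first exact regret constants for FTS, and its first no-regret guarantees with non-vanishing trust in other agents (Section 4).

## 2 Background

**Bayesian Optimization (BO) and Thompson Sampling (TS).** As in the analysis of [7], the domain $\mathcal X$ is finite, with $|\mathcal X|\ge2$. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The objective $f$ is fixed. The learner models it with a *Gaussian process* (GP) prior $\mathcal N(0,\mathbf K)$ on $\mathbb R^{\mathcal X}$, where $\mathbf K$ is positive definite. This covers the squared exponential kernel, and also its random Fourier feature approximation when the feature matrix has rank $|\mathcal X|$. TS queries the maximizer of a posterior sample.

**Problem Setting.** There are $m=N+1\ge2$ agents. Their objectives $f_1,\dots,f_m$ have a common unique maximizer $x^*$. The agents are *identical* if $f_1=\dots=f_m$. For $x\neq x^*$, define
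$$\Delta_i(x)\triangleq f_i(x^*)-f_i(x),\qquad b_i(x)\triangleq\frac{2\sigma^2}{\Delta_i(x)^2},\qquad C_i^{\rm TS}\triangleq\sum_{x\ne x^*}\Delta_i(x)b_i(x).$$
Let $n_{i,T}(x)$ be the number of times that agent $i$ queries $x$ in $T$ rounds. Its cumulative regret is $R_{i,T}\triangleq\sum_{x\neq x^*}\Delta_i(x)n_{i,T}(x)$. Omitting the index $i$ gives the vector over all agents.

The number $C^{\rm TS}_i$ is the Lai–Robbins constant [13]. A solitary TS agent satisfies $R_{i,T}/\log T\to C_i^{\rm TS}$ almost surely (a.s.); see [9] for independent priors and Theorem 1 for general $\mathbf K$. We call a run

- *harmless* if $R_{i,T}/\log T\to C_i^{\rm TS}$ for every $i$;
- *harmful* if $\liminf_T\sum_iR_{i,T}/\log T>\sum_iC_i^{\rm TS}$.

## 3 Concurrent Federated Thompson Sampling

### 3.1 The Algorithm

The network is a row-stochastic matrix $P$ with zero diagonal. Its $i$-th row is the distribution with which agent $i$ picks an adviser, called $P_N$ in [7]. The deterministic sequence $p_t\in(0,1]$ converges to some $p\in(0,1]$. Put
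$$W_t\triangleq p_tI+(1-p_t)P,\qquad W\triangleq pI+(1-p)P.$$

> **Algorithm 1 (Concurrent FTS).** In every round $t=1,2,\dots$, with all draws independent given the past:
> 1. Each agent $j$ samples $g_{j,t}$ from its GP posterior and sends it out.
> 2. Each agent $i$ picks an index $j$ with probability $W_t[i,j]$ and queries $\arg\max_x g_{j,t}(x)$.
> 3. Each agent updates its posterior with its own observation.

Posterior variances are not inflated, which is the choice $\beta_t=1$ made in the experiments of [7]. An agent uses the same kernel for its own samples and for its messages.

We study two classes of networks in detail. The network is *reversible* if $\pi_iP_{ij}=\pi_jP_{ji}$ for some positive vector $\pi$. This includes the uniform choice $P_{ij}=1/N$ for $j\neq i$ used in [7], and the choice of a uniformly random neighbor in any undirected graph. The *directed ring* has $m\ge3$ and $P_{i,i+1}=1$, with indices modulo $m$.

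### 3.2 Leaders and Followers

The following heuristic motivates the statements. Fix $x\ne x^*$, and suppose that agent $j$'s samples recommend $x$ about $y_j\log T$ times. Agent $i$ then queries $x$ about $(Wy)_i\log T$ times. It recommends $x$ very often while its count is below $b_i\log T$, and almost never once its count is above that level.

**Definition 1.** An *equilibrium* for $b=b(x)$ is a vector $y\in\mathbb R^m$ with
$$y\ge0,\qquad Wy\ge b,\qquad y_i\,(Wy-b)_i=0\quad\text{for all }i.$$
The agents in $S=\{i:y_i>0\}$ are its *leaders*, and the others are its *followers*. It is *stable* if all eigenvalues of the principal submatrix $W_S$ are positive. The pair $(W,b)$ is *nondegenerate* if every $W_S$ is invertible and $(Wy)_i>b_i$ for every follower $i$ in every equilibrium $y$.

For given $P$ and $b$, nondegeneracy fails for only finitely many $p$. Indeed, $\det W_S$ and, for $i\notin S$, $W_{i,S}W_S^{-1}b_S-b_i$ are rational functions of $p$ that are nonzero at $p=1$.

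## 4 Theoretical Results

Our first result holds on every network (see Appendix A for its proof).

**Theorem 1.** *Almost surely, for all $i$ and all $x\neq x^*$,*
$$b_i(x)\le\liminf_{T}\frac{n_{i,T}(x)}{\log T}\le\limsup_{T}\frac{n_{i,T}(x)}{\log T}\le\max\Big\{b_i(x),\ \frac{1-p}{p}\big(Pb(x)\big)_i\Big\}.$$

Thus the regret is logarithmic for every $p>0$, but the messages never improve its leading constant. FTS is a.s. harmless when $p=1$, and also when $p\ge1/2$ and the agents are identical. Our main result locates the point at which harm begins (Appendices C and D).

**Theorem 2.** *Let the agents be identical, and define*
$$p_c\triangleq\begin{cases}\lambda/(1+\lambda)&\text{if $P$ is reversible with smallest eigenvalue }-\lambda,\\ \lfloor m/2\rfloor/m&\text{if $P$ is the directed ring.}\end{cases}$$
*If $p\ge p_c$, then FTS is a.s. harmless. If $p<p_c$, then FTS is a.s. harmful, provided that $\det W\ne0$ in the reversible case and $mp\notin\mathbb Z$ in the ring case.*

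The critical value does not depend on the objective, the kernel, or the noise level. The next two theorems describe what happens below it. The first also allows the agents to have different gaps.

**Theorem 3.** *Let $P$ be reversible.*

*(a) Almost surely, for each $x\ne x^*$, every accumulation point of $n_T(x)/\log T$ equals $Wy$ for an equilibrium $y$.*

*Suppose further that every pair $(W,b(x))$ is nondegenerate.*

*(b) Almost surely, $n_T(x)/\log T\to WY(x)$ for a random stable equilibrium $Y(x)$.*

*(c) Every choice of one stable equilibrium for each $x\ne x^*$ occurs with positive probability.*

So the leading regret constant can be random on a fixed instance, and Theorem 3 gives the exact set of its possible values.

**Theorem 4.** *Consider identical agents on the directed ring, with $p<p_c$ and $mp\notin\mathbb Z$. Almost surely, for each $x\neq x^*$ there is an integer $k_x$ with $mp<k_x\le m/2$ such that*
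$$\frac1{\log T}\sum_{i=1}^m n_{i,T}(x)\to\frac{k_x}{p}\,b_1(x).$$
*If $m$ is odd, then for every agent $i$,*
$$b_i(x)=\liminf_T\frac{n_{i,T}(x)}{\log T}<\limsup_T\frac{n_{i,T}(x)}{\log T}.$$

Here $k_x$ is the number of simultaneous leaders. On an odd ring, leadership never settles and is handed from agent to agent forever.

## 5 Examples and Discussion

### 5.1 Uniform Trust

For the uniform network, $\lambda=1/N$ and hence $p_c=1/m$. No reversible network tolerates lower self-trust, since $\operatorname{tr}P=0$ forces $\lambda\ge1/N$.

Let the agents be identical, let $p<1/m$, and put $\alpha=(1-p)/N>p$. Every set of $k\ge1$ agents leads exactly one equilibrium, with $y_i=b_i/(p+(k-1)\alpha)$ for the leaders. Its followers satisfy $(Wy)_i>b_i$. The eigenvalues of $W_S$ are $p+(k-1)\alpha$ and, if $k\geq2$, the negative number $p-\alpha$. So the system is nondegenerate, and the stable equilibria are those with $k=1$.

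By Theorem 3, each bad input acquires a single leader, who queries it as often as a solitary agent would. Every other agent queries it $(1-p)/(Np)$ times as often. Consequently, for *every* $p\in(0,1]$,
$$\frac1{\log T}\sum_iR_{i,T}\to\max\{m,\,1/p\}\;C_1^{\rm TS}\qquad\text{a.s.}$$

### 5.2 Stars and Rings

In a star, the leaves listen to the hub and the hub listens to a uniformly random leaf. Here $\lambda=1$, so $p_c=1/2$ however many leaves there are. The universal safe level $1/2$ therefore cannot be lowered. For identical agents and $p<1/2$, the hub alone leads a stable equilibrium. For nondegenerate $p$, it follows that with positive probability all leaves attain the upper bound of Theorem 1.

For directed networks, one might guess that $\lambda$ should be taken from the symmetrized matrix $(P+P^\top)/2$. On the ring of five agents, this predicts $1/\sqrt5\approx0.447$, whereas the critical value is $2/5$. For $1/5<p<2/5$, Theorem 4 gives the total regret constant $2C_1^{\rm TS}/p$.

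## 6 Related Works

FTS was introduced in [7] and given a differentially private variant in [8]. Their bounds hold at finite horizons and under arbitrary heterogeneity, but need $p_t\to1$. Our results are asymptotic and assume a common maximizer, but give exact constants and allow $p<1$.

For a single agent, Fan and Glynn [9] proved a strong law and a central limit theorem for the regret of TS, and Han [11] described its arm-pull dynamics. Lemma 1 below is a correlated-prior version of an estimate in [9]. Decentralized TS in which agents merge their posteriors is studied in [14]. Gossip algorithms that exchange only arm recommendations can attain the centralized regret constant [4, 17]. The absence of a gain in Theorem 1 is thus due to the mixing rule of FTS, rather than to the brevity of its messages.

Our limiting objects have appeared in other fields. The conditions in Definition 1 are those of network public goods games [2], for which the quadratic potential and the role of the lowest eigenvalue are developed in [3]. Markovian networks of mutually inhibiting neurons [5, 10, 12] have closely related fluid equations and a similar transition, beyond which some nodes fall silent. Outward spirals for three cyclically interacting components are known for reflected paths [1] and for competing species [15].

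We use the fluid-limit method of queueing theory [6, 16], and Lemma 5 plays the role of nonconvergence theorems in stochastic approximation [18]. Those results do not apply directly to FTS, whose rates are time-inhomogeneous and depend on the data at all inputs. We therefore prove what is needed.

## 7 Conclusion and Future Works

This paper shows that identical FTS agents can follow each other at no first-order cost down to a critical level of self-trust. It determines that level on all reversible networks and on directed rings, and describes the symmetry breaking below it.

The finitely many exceptional values of $p$ in Theorem 2 remain open, as does a criterion for general directed networks. Our limits are almost sure and unfold on the scale $\log T$, so they do not address the early-stage gains observed in [7]. Finite-horizon bounds and continuous domains are natural next steps.

## Broader Impact

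This work is theoretical. It shows that a federated system can burden its participants unequally even when they are honest and identical. Sufficient self-trust removes this effect to first order.

## References

[1] A. Bernard and A. El Kharroubi. Régulations déterministes et stochastiques dans le premier "orthant" de $\mathbb R^n$. *Stochastics Stochastics Rep.*, 1991.

[2] Y. Bramoullé and R. Kranton. Public goods in networks. *J. Econ. Theory*, 2007.

[3] Y. Bramoullé, R. Kranton, and M. D'Amours. Strategic interaction and networks. *Amer. Econ. Rev.*, 2014.

[4] R. Chawla, A. Sankararaman, A. Ganesh, and S. Shakkottai. The gossiping insert-eliminate algorithm for multi-agent bandits. *AISTATS*, 2020.

[5] M. Cottrell. Mathematical analysis of a neural network with inhibitory coupling. *Stochastic Process. Appl.*, 1992.

[6] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.*, 1995.

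[7] Z. Dai, B. K. H. Low, and P. Jaillet. Federated Bayesian optimization via Thompson sampling. *NeurIPS*, 2020.

[8] Z. Dai, B. K. H. Low, and P. Jaillet. Differentially private federated Bayesian optimization with distributed exploration. *NeurIPS*, 2021.

[9] L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.

[10] C. Fricker, P. Robert, E. Saada, and D. Tibi. Analysis of some networks with interaction. *Ann. Appl. Probab.*, 1994.

[11] Q. Han. Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131, 2026.

[12] F. I. Karpelevich, V. A. Malyshev, and A. N. Rybko. Stochastic evolution of neural networks. *Markov Process. Related Fields*, 1995.

[13] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

[14] A. Lalitha and A. Goldsmith. Bayesian algorithms for decentralized stochastic bandits. arXiv:2010.10569, 2020.

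[15] R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. *SIAM J. Appl. Math.*, 1975.

[16] S. P. Meyn. Transience of multiclass queueing networks via fluid limit models. *Ann. Appl. Probab.*, 1995.

[17] C. Newton, A. Ganesh, and H. Reeve. Asymptotic optimality for decentralised bandits. arXiv:2109.09427, 2021.

[18] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.

[19] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

[20] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

## A Reduction to Reflected Paths and Proof of Theorem 1

Throughout, $|\cdot|$ is the maximum norm, and $c,C$ are positive deterministic constants that may change between occurrences. Let $p_{\min}\triangleq\inf_tp_t>0$, and let $\mathcal F_t$ be the history through round $t$.

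Let $q_{i,t}(x)$ be the probability, given $\mathcal F_{t-1}$, that $x$ maximizes $g_{i,t}$. Agent $i$ then queries $x$ with conditional probability $(W_tq_t(x))_i$. We use Lévy's extension of the Borel–Cantelli lemmas [20, Theorem 12.15]. It states that a.s. the count $n_{i,t}(x)$ stays bounded if $\sum_{k\le t}(W_kq_k(x))_i$ does, and that otherwise their ratio tends to $1$.

Let $\xi_{i,t}(x)$ be the sum of the noise terms in agent $i$'s observations at $x$ through round $t$. For a large constant $n_0$, call round $t$ *regular* if, for every $i$,
$$n_{i,t}(x)\ge n_0\ \text{ and }\ |\xi_{i,t}(x)|\le n_{i,t}(x)^{2/3}\ \text{ for all }x,\qquad n_{i,t}(x)\le t^{1/4}\ \text{ for all }x\ne x^*.$$

From now on, fix $x\neq x^*$ and drop it from the notation. Define
$$h_i(n,\xi)\triangleq\frac{(n\Delta_i-\xi)^2}{n\Delta_i^2}+\frac{b_i}2\log n,\qquad h_{i,t}\triangleq h_i(n_{i,t},\xi_{i,t}).$$
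The first lemma gives the probability of a bad recommendation up to a constant factor.

**Lemma 1.** *If $n_0$ is large enough, then $ce^{-h_{i,t}/b_i}\le q_{i,t+1}\le Ce^{-h_{i,t}/b_i}$ at every regular $t$.*

*Proof.* Let $\bar f$ be agent $i$'s vector of empirical means. Let $\mathbb P_0$ be the law under which the values $g(x')\sim\mathcal N(\bar f(x'),\sigma^2/n_{i,t}(x'))$ are independent. The posterior has density $\varphi/\mathbb E_0\varphi$ with respect to $\mathbb P_0$, where $\varphi$ is the prior density.

The function $\varphi$ is bounded above. It is bounded below on the box $B=\{g:|g-f_i|\le1+\max_{x'}\Delta_i(x')\}$, and $\mathbb P_0(B)\ge1/2$. Hence, for every event $E$,
$$c\,\mathbb P_0(E\cap B)\le\mathbb P(g_{i,t+1}\in E\mid\mathcal F_t)\le C\,\mathbb P_0(E).\tag{1}$$
This step uses only the first two regularity conditions.

Write $n=n_{i,t}$, $f^*=f_i(x^*)$, and $\hat\Delta=f^*-\bar f(x)\in[\Delta_i/2,2\Delta_i]$. Then
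$$e^{-h_{i,t}/b_i}=n^{-1/2}e^{-n\hat\Delta^2/(2\sigma^2)}.$$
By the Gaussian tail bound and the formula for the Gaussian density, both $\mathbb P_0(g(x)>f^*-1/n)$ and $\mathbb P_0(1/n<g(x)-f^*<2/n)$ are within constant factors of this quantity.

Next, $n_{i,t}(x^*)\ge t/2\ge n^4/2$. So $|\bar f(x^*)-f^*|\le1/(2n)$, and
$$\mathbb P_0\big(|g(x^*)-f^*|\ge1/n\big)\le2e^{-n^2/(16\sigma^2)}\le\min\{1/2,\ e^{-h_{i,t}/b_i}\}.$$

If $x$ maximizes $g$, then $g(x)>f^*-1/n$ or $|g(x^*)-f^*|\ge1/n$. This gives the upper bound.

Conversely, suppose that $1/n<g(x)-f^*<2/n$, that $|g(x^*)-f^*|<1/n$, and that $|g(x')-f_i(x')|<\Delta_i(x')$ for all other $x'$. Then $g\in B$ and $x$ maximizes $g$. These events are independent under $\mathbb P_0$, and all but the first have probability at least $1/2$. This gives the lower bound. ∎

Increasing $n_0$ preserves Lemma 1 with the same constants.

**Lemma 2.** *For every $n_0$, a.s. all large $t$ are regular and satisfy $Z_{i,t}\triangleq\sum_{k\le t}q_{i,k}\le C\log t$ for all $i$.*

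*Proof.* The successive noise terms of one agent at one input are i.i.d. So a.s. their $n$-th partial sum is at most $n^{2/3}$ in absolute value for all large $n$.

Suppose that agent $i$ queries some input $x'$ only finitely often. Since $\mathbf K$ is positive definite, the posterior mean and covariance are continuous in the empirical means and in the variances $\sigma^2/n_{i,t}(\cdot)\in[0,\infty)$ at the queried inputs. The posterior therefore converges weakly. Its limit is the prior conditioned on exact values at the inputs queried infinitely often, and on finitely many noisy values elsewhere.

Under this limit, $g(x')$ has positive variance given all other coordinates, so $x'$ is the strict maximizer with positive probability. Thus $\liminf_tq_{i,t}(x')>0$. Since $p_{\min}>0$, this contradicts Lévy's extension.

Hence all counts diverge and the posteriors concentrate at the $f_i$. It follows that $q_{j,t}\to0$ for all $j$, so $n_{i,t}=o(t)$. This holds for every $x\ne x^*$, so $n_{i,t}(x^*)\sim t$.

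If $x$ maximizes $g$, then $g(x)\ge f_i(x^*)-\Delta_i/2$ or $g(x^*)\le f_i(x^*)-\Delta_i/2$. Also, $n_{i,t}\ge p_{\min}Z_{i,t}/2$ eventually. So (1) gives, for large $t$,
$$Z_{i,t+1}-Z_{i,t}\le C\big(e^{-cZ_{i,t}}+e^{-ct}\big).$$
These increments are at most $1$, and they are $O(t^{-2})$ whenever $Z_{i,t}\ge(2/c)\log t$. Therefore $Z_{i,t}\le(2/c)\log t+O(1)$. Lévy's extension now gives $n_{i,t}=O(\log t)$, and regularity follows. ∎

Next, we pass to the logarithmic clock $s_t\triangleq\sum_{k\le t}1/k$. Let $z(s)$ be the piecewise linear function with $z(s_t)=Z_t$, and put
$$w(s)\triangleq Wz(s)-sb,\qquad u_{i,t}\triangleq h_{i,t}-b_is_t.$$
Within one round, $z$ and $w$ change by $O(1)$. By Lemma 1, if $t$ is regular and $s_t<s<s_{t+1}$, then
$$ce^{-u_{i,t}/b_i}\le\dot z_i(s)=(t+1)q_{i,t+1}\le Ce^{-u_{i,t}/b_i}.\tag{2}$$

**Definition 2.** An *$\varepsilon$-path from $v$* on $[0,\theta]$ is an absolutely continuous, nondecreasing function $\bar z$ with $\bar z(0)=0$ such that $\bar w(\tau)\triangleq v+W\bar z(\tau)-\tau b$ satisfies
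$$\bar w_i\ge-\varepsilon\quad\text{and}\quad\int_0^\theta\mathbb 1\{\bar w_i>\varepsilon\}\,d\bar z_i\le\varepsilon\qquad\text{for all }i.$$
A *fluid path* is a $0$-path. Paths *on $S$* are defined in the same way with $(W_S,b_S)$ in place of $(W,b)$.

**Lemma 3.** *On any set $S$ of agents, the following hold.*

*(a) Every $\varepsilon$-path satisfies $\bar z_i(\tau_2)-\bar z_i(\tau_1)\le\big(b_i(\tau_2-\tau_1)+3\varepsilon\big)/p$ for $\tau_1\le\tau_2$.*

*(b) If $\varepsilon_k\to0$ and $v_k\to v$, then any sequence of $\varepsilon_k$-paths from $v_k$ on $[0,\theta]$ has a subsequence that converges uniformly to a fluid path from $v$.*

*Proof.* (a) Let $\tau'$ and $\tau''$ be the first and last times in $[\tau_1,\tau_2]$ at which $\bar w_i\le\varepsilon$. If there are none, the claim is immediate. Outside $[\tau',\tau'']$, the function $\bar z_i$ gains at most $\varepsilon$. Since $W$ has nonnegative entries,
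$$p\big(\bar z_i(\tau'')-\bar z_i(\tau')\big)\le\bar w_i(\tau'')-\bar w_i(\tau')+b_i(\tau''-\tau')\le2\varepsilon+b_i(\tau_2-\tau_1).$$

(b) By (a) and the Arzelà–Ascoli argument, a subsequence converges uniformly to a Lipschitz limit, which has $\bar w\ge0$. If $\bar w_i>0$ on a compact interval, the approximating paths eventually gain at most $\varepsilon_k$ in coordinate $i$ there. So $\bar z_i$ is constant on that interval. ∎

For $L>0$, write $z^L(\tau)\triangleq z(L\tau)/L$.

**Lemma 4.** *Almost surely, $n_t=Wz(s_t)+o(s_t)$ and $u_t=w(s_t)+o(s_t)$. Moreover, for all $\varepsilon,\theta>0$ and all large $L$, the function $z^L$ is an $\varepsilon$-path from $0$ on $[0,\theta]$.*

*Proof.* The first claim follows from Lévy's extension, Lemma 2 and $W_t\to W$. The second follows because $h_{i,t}=n_{i,t}+O(n_{i,t}^{2/3})$ at regular rounds.

Fix $\eta>0$. By (2), for large $s$, the inequality $w_i(s)<-\eta s$ implies $\dot w_i(s)\ge p\dot z_i(s)-b_i>0$. Likewise, $w_i(s)>\eta s$ implies $\dot z_i(s)\le e^{-c\eta s}$. Hence
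$$w_i(s)\ge-\eta s-O(1),\qquad\int_0^\infty\mathbb 1\{w_i(s)>\eta s\}\,dz_i(s)<\infty.$$
Take $\eta=\varepsilon/(2\theta)$. ∎

A *limit path* is a locally uniform limit of $z^{L_k}$ on $[0,\infty)$ with $L_k\to\infty$. By Lemmas 3 and 4, a.s. every such sequence $L_k$ has a subsequence that yields a limit path, and every limit path is a fluid path from $0$. The accumulation points of $n_T/\log T$ are exactly the vectors
$$W\bar z(\tau)/\tau=b+\bar w(\tau)/\tau,\tag{3}$$
where $\bar z$ ranges over limit paths and $\tau>0$. Each accumulation point also arises with $\tau=1$.

**Proof of Theorem 1.** A limit path has $\bar w\ge0$, which gives the lower bound. By Lemma 3(a), $\dot{\bar z}\le b/p$. Therefore $\dot{\bar w}_i\le\frac{1-p}p(Pb)_i-b_i$ almost everywhere on $\{\bar w_i>0\}$. Integrating from the last zero of $\bar w_i$ in $[0,1]$ gives the upper bound. ∎

## B Escape from Unstable States

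The next lemma turns instability of the fluid paths into an almost sure statement about FTS.

**Lemma 5.** *Let $S$ be a nonempty set of agents. Let $\Lambda:\mathbb R^S\to\mathbb R$ be continuous and positively homogeneous of degree one. Suppose that*

*(i) $\Lambda(v)>0$ for some $v\ge0$;*

*(ii) for some $c_0>0$, every fluid path on $S$ whose $\bar w$ avoids the origin on $[0,\theta]$ satisfies $\Lambda(\bar w(\theta))\ge\Lambda(\bar w(0))+c_0\theta$.*

*Then $\liminf_s|w_S(s)|/s>0$ a.s. on the event that $\liminf_sw_j(s)/s>0$ for all $j\notin S$.*

*Proof.* In this proof, vectors are restricted to $S$. By continuity, we may assume that $v>0$ in (i).

*Constants.* There are $a>0$ and $\varepsilon\in(0,1/4]$ such that every $\varepsilon$-path on $[0,a]$ with $|\bar w(0)|=1$ satisfies
$$\sup_\tau|\bar w(\tau)-\bar w(0)|\le\tfrac14,\qquad\Lambda(v')\ge\Lambda(\bar w(0))+\tfrac{c_0a}2\quad\text{whenever }|v'-\bar w(a)|\le\varepsilon.\tag{4}$$
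The first property holds for all small $a$ and $\varepsilon$ by Lemma 3(a). With $a$ fixed, failure of the second along $\varepsilon\to0$ would contradict (ii), by Lemma 3(b).

On the convex set $\{n\ge n_0,\ |\xi|\le n^{2/3}\}$, the gradient of $h_i$ is within $O(n_0^{-1/3})$ of $(1,-2/\Delta_i)$. So the increments between any two regular rounds satisfy
$$\big|\delta h_i-\delta n_i+2\,\delta\xi_i/\Delta_i\big|\le\gamma\,(\delta n_i+|\delta\xi_i|),\tag{5}$$
where $\gamma\to0$ as $n_0\to\infty$. We will choose $n_0$, $r_0$, $H$ and $t_0$ sufficiently large, in that order.

Let $\rho$ be the first $t\ge t_0$ that is irregular or has $(t+1)q_{j,t+1}>s_{t+1}^{-2}$ for some $j\notin S$. Note that $\sum_{t_0<k\le\rho}q_{j,k}\le1$ for $j\notin S$. Define
$$\mathcal E\triangleq\{\rho<\infty\}\cup\{\liminf_t|u_t|/s_t>0\}.$$
On the event in the lemma, Lemmas 2 and 4 and (2) show that $\rho=\infty$ for all large $t_0$. It therefore suffices to prove that $\mathbb P(\mathcal E)=1$ for all large $t_0$. Steps 1–3 below apply conditionally on the history at any stopping time $t\in[t_0,\rho)$.

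*Step 1: one block.* Call $t$ *ready* if $r\triangleq|u_t|\ge r_0$ and $\min_iu_{i,t}\ge-\varepsilon r$. The *block* starting at a ready $t$ ends at the first $t'$ with $s_{t'}\ge s_t+ar$. Its length on the clock is at most $2ar$. We claim that, with probability at least $1-C/r$, either $\rho\le t'$ or
$$\min_{t\le k\le t'}|u_k|\ge\frac r2,\qquad\min_iu_{i,t'}\ge-\varepsilon|u_{t'}|,\qquad\Lambda(u_{t'})\ge\Lambda(u_t)+\frac{c_0ar}2.\tag{6}$$
If neither holds, we say that the block *fails*.

Put $\eta=\varepsilon/6$, $C_1=(2a|b|+3)/p$, and
$$\tilde z(\tau)=z(s_t+\tau)-z(s_t),\qquad\tilde w(\tau)=u_t+W_S\tilde z(\tau)-\tau b.$$
Let $t''$ be the first $k\ge t$ at which $k=t'$, or $k=\rho$, or $|\tilde z(s_k-s_t)|>C_1r$.

Up to $t''$, the compensator of $n_k-n_t$ is $O(r)$. It differs from $W_S\tilde z(s_k-s_t)$ by $O(1+r\sup_{l>t_0}|p_l-p|)$. The compensated counts and the noise sums $\xi_k-\xi_t$, stopped at $t''$, are martingales with variance $O(r)$. By Doob's inequality, they stay below any fixed small multiple of $r$ with probability at least $1-C/r$. On that event, (5) gives
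$$|u_k-\tilde w(\tau)|\le\eta r\quad\text{if }t\le k\le t'',\ \ k<\rho,\ \ \tau\ge0,\ \ s_{k-1}\le s_t+\tau\le s_{k+1}.\tag{7}$$

Now apply (2) for $\tau<s_{t''}-s_t$. If $\tilde w_i>2\eta r$, then $\dot{\tilde z}_i\le Ce^{-\eta r/b_i}\le\varepsilon/(2a)$. If $\tilde w_i<-2\eta r$, then $\dot{\tilde w}_i\ge pce^{\eta r/b_i}-b_i\ge1/a$. The second implication yields
$$\tilde w_i(\tau)\ge\min\{-2\eta r,\ -\varepsilon r+\tau/a\}.$$
Thus $\tau\mapsto\tilde z(r\tau)/r$ is an $\varepsilon$-path from $u_t/r$ up to time $(s_{t''}-s_t)/r\le2a$. Lemma 3(a) rules out $|\tilde z(s_{t''}-s_t)|>C_1r$, so $t''=\min\{t',\rho\}$.

If $\rho>t'$, then (4) and (7) give the first and third parts of (6). Moreover, $\tilde w_i(ar)\ge-2\eta r$, so $u_{i,t'}\ge-3\eta r\ge-\varepsilon|u_{t'}|$. This proves the claim.

*Step 2: consecutive blocks.* From a ready time, run blocks one after another. Stop if a block fails, if $\rho$ occurs, or if a block ends with $|u|<r_0$. By (6), each new block starts at a ready time.

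Along this run, the values of $\Lambda(u)$ at the starts of blocks increase. A block that starts with $|u|\in[r,2r)$ starts with $|\Lambda(u)|\le Cr$, and under (6) it raises $\Lambda(u)$ by at least $c_0ar/2$. So only a bounded number of blocks start in each range $[2^lr_0,2^{l+1}r_0)$. The probability that some block fails is therefore at most
$$\sum_{l\ge0}\frac{C}{2^lr_0}\le\frac12.$$

If the run never stops, then $\Lambda(u)$ grows at least linearly in $s$ along the starts of blocks. The first part of (6) then implies $\mathcal E$.

Hence, with probability at least $1/2$, either $\mathcal E$ occurs or the run reaches a time before $\rho$ with $|u|<r_0$. The latter is impossible if the run starts with $\Lambda(u)>\Lambda_0\triangleq\max_{|v'|\le r_0}\Lambda(v')$.

*Step 3: a push from the noise.* Suppose that $|u_t|\le r_0$. Divide the following rounds into $|S|$ consecutive windows, one for each $i\in S$, with clock lengths in $[1,2]$. Consider the event that, for each $i\in S$:

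- in its window, agent $i$ queries $x$ exactly once and no other agent of $S$ queries $x$;
- the noise $e_i$ of that query satisfies $-2e_i/\Delta_i\in[Hv_i,Hv_i+1]$.

Along this event and before $\rho$, no $h_i$ decreases, by (5). So all $u_i$ stay above $-r_0-2|S||b|$. Also, $u_i\le r_0$ until agent $i$ has made its query.

By (2), the probability that some agent of $S$ queries $x$ in round $k$ is then at most $C'/k$. Until the designated agent has made its query, the probability that it is the only agent of $S$ to query $x$ is at least $c'/k$. To see this, let every agent of $S$ follow its own sample. The constants $c'$ and $C'$ depend on $r_0$ but not on $t$. After $\rho$, continue with fictitious queries that obey the same bounds.

Take $t_0\ge2C'$. Each window then has the required queries with probability at least
$$\sum_k\frac{c'}k\prod_{l\ne k}\Big(1-\frac{C'}l\Big)\ge c'e^{-4C'},$$
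where $k$ and $l$ range over the window. The noise condition has a fixed positive probability. So, with probability at least some $\delta_0>0$ that does not depend on $t$, either $\rho$ occurs or the last window ends with
$$u=Hv+O(\gamma H+r_0).$$
For small $\gamma$ and large $H$, this vector is positive and has $\Lambda(u)>\Lambda_0$. In particular, the end of the last window is a ready time.

*Step 4: conclusion.* By Lemma 2, there is a constant $C$ such that a.s. $\sum_i\dot z_i\le C$ in infinitely many rounds. By (2), on $\{\rho=\infty\}$ there are thus infinitely many $t$ with $\min_iu_{i,t}\ge-C_2$, for a deterministic $C_2$.

Take $r_0\ge C_2/\varepsilon$. Each such $t$ is then ready or has $|u_t|<r_0$. Steps 2 and 3 give $\mathbb P(\mathcal E\mid\mathcal F_t)\ge\delta_0/4$ at these times. By Lévy's zero–one law, $\mathbb P(\mathcal E\mid\mathcal F_t)\to\mathbb 1_{\mathcal E}$ a.s. Hence $\mathbb P(\mathcal E)=1$. ∎

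## C Reversible Networks

Let $\Pi\triangleq\operatorname{diag}(\pi)$, so that $A\triangleq\Pi W$ is symmetric. The eigenvalues of $W_S$ are real and have the same signs as those of $A_S$. Define
$$V(y)\triangleq\tfrac12y^\top Ay-b^\top\Pi y,\qquad G(y)\triangleq y^\top\Pi(Wy-b).$$
On the set $\{y\ge0,\ Wy\ge b\}$, we have $G\ge0$, with equality exactly at the equilibria.

At an equilibrium, $V(y)=-\frac12b^\top\Pi y$. Two equilibria $y,y'$ with the same leaders satisfy $b^\top\Pi y=y'^\top Ay=b^\top\Pi y'$. Hence $V$ takes finitely many values at equilibria. We call these values *critical*.

Put
$$y(s)\triangleq z(s)/s,\qquad\Phi(s)\triangleq-s^{-2}\int_0^sb^\top\Pi z(s')\,ds'.$$
The next lemma is deterministic.

**Lemma 6.** *If $z^s$ is an $\eta$-path from $0$ on $[0,1]$ with $\eta\le1$, then*
$$V(y(s))=\Phi(s)+O(\eta),\qquad s\Phi'(s)=-G(y(s))+O(\eta).\tag{8}$$
*For every noncritical $\ell$ there is $\eta_\ell>0$ such that, if $\eta\le\eta_\ell$ and $\Phi(s)=\ell$, then $\Phi'(s)<0$.*

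*Proof.* Write $\bar z=z^s$. By Lemma 3(a), $\bar z$ and $\bar w$ are bounded. Also, $|\bar w_i|\le\eta$ outside a set of $d\bar z_i$-measure at most $\eta$. Integration by parts gives
$$O(\eta)=\int_0^1\bar w^\top\Pi\,d\bar z=V(\bar z(1))+\int_0^1b^\top\Pi\bar z\,d\tau=V(y(s))-\Phi(s).$$
Substituting this into $s\Phi'=-b^\top\Pi y-2\Phi$ gives the second identity.

If the last claim failed along $\eta\to0$, compactness would give $y\ge0$ with $Wy\ge b$, $V(y)=\ell$ and $G(y)\le0$. Then $\ell$ would be critical. ∎

We also need a function $\Lambda$ for Lemma 5.

**Lemma 7.** *Suppose that $W_S$ is invertible, that it has a negative eigenvalue, and that $W_Sy=b_S$ for some $y>0$. Then the hypotheses of Lemma 5 hold for $S$.*

*Proof.* Restrict all vectors and matrices to $S$. The matrix $\Pi W^{-1}$ is symmetric. Put
$$Q(v)=v^\top\Pi W^{-1}v,\qquad\Lambda=-\operatorname{sign}(Q)\sqrt{|Q|}.$$
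Along a fluid path, $\dot{\bar w}=W(\dot{\bar z}-y)$ and $\bar w_i\dot{\bar z}_i=0$ almost everywhere. So
$$\tfrac{d}{d\tau}Q(\bar w)=2\bar w^\top\Pi(\dot{\bar z}-y)=-2\bar w^\top\Pi y\le-c|\bar w|.$$
While $\bar w\ne0$, the function $Q(\bar w)$ is strictly decreasing and so vanishes at most once. Since $\sqrt{|Q(\bar w)|}\le C|\bar w|$, condition (ii) follows.

The matrix $A$ has nonnegative entries and a positive diagonal, so $V$ attains its minimum over the orthant at some $y'$. First-order optimality gives $v\triangleq Wy'-b\ge0$. The point $y$ is an interior stationary point of $V$ with a direction of negative curvature. Therefore
$$0>V(y')-V(y)=\tfrac12(y'-y)^\top A(y'-y)=\tfrac12Q(v),$$
which is condition (i). ∎

**Proof of Theorem 3(a).** By Lemmas 4 and 6, the bounded function $\Phi$ eventually cannot cross any given noncritical level upward. Hence $\Phi$ converges.

The function $\Phi$ associated with any limit path $\bar z$ is therefore constant. Applying (8) to $\bar z$ with $\eta=0$ gives $G(\bar z(1))=0$. So every accumulation point of $y(s)$ is an equilibrium, and (3) completes the proof. ∎

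**Proof of Theorem 3(b).** Under nondegeneracy, each set of leaders has at most one equilibrium. The bounded continuous function $y(s)$ thus has finitely many accumulation points, so it converges to an equilibrium $Y$.

Let $y$ be an unstable equilibrium with leaders $S$. On $\{Y=y\}$, the ratio $w(s)/s$ tends to $Wy-b$, which is zero on $S$ and positive elsewhere. By Lemmas 7 and 5, this event has probability zero. ∎

**Proof of Theorem 3(c).** We argue for all $x\ne x^*$ simultaneously. Let $y=y(x)$ be the chosen stable equilibrium, with leaders $S$.

*A trap around $y$.* If $y+d\ge0$, then
$$V(y+d)-V(y)=(Wy-b)^\top\Pi d+\tfrac12d^\top Ad\ge c|d_{S^c}|+c|d_S|^2-C|d||d_{S^c}|.$$
So $y$ is a strict local minimum of $V$ on the orthant. Choose a closed ball around $y$ that contains no other equilibrium, and $\delta>0$ such that $V\ge V(y)+2\delta$ on the part of its boundary that lies in the orthant. Fix a noncritical $\ell\in(V(y),V(y)+\delta)$. Choose $\eta>0$ so small that $4\eta\le\min\{1,\eta_\ell\}$ and that the first error term in (8), for $4\eta$-paths, is below $\delta$.

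*Entering the trap.* For large $t_0$, put $L_0=s_{t_0}$. Condition on the event that $n_{i,t_0}(x)=\lceil L_0(Wy(x))_i\rceil$ for all $i$ and all $x\ne x^*$, and that all noise sums at time $t_0$ lie in $[-1,1]$. This event has positive probability, because every joint choice of queries has positive conditional probability in every round.

Redefine $z(s)=sy$ for $s\le L_0$, and keep the later increments of $z$. This does not change $\lim z(s)/s$, and it gives $y(L_0)=y$ and $\Phi(L_0)=V(y)$.

*Staying in the trap.* Let $\rho$ be the first $t\ge t_0$ that is irregular or has $|z(s_t)|>(|b|+3)s_t/p$ for some $x$. As $t_0\to\infty$, the following two events have conditional probability tending to one.

1. The bound $|\xi_{i,t}|\le n_{i,t}^{2/3}$ holds for all agents, all inputs and all $t\ge t_0$. This follows from Gaussian tail bounds, since all counts at time $t_0$ tend to infinity.
2. The martingale $n_t-n_{t_0}-\sum_{t_0<k\le t}W_kq_k$ has norm at most $\eta s_t$ for all $t_0\le t\le\rho$. Indeed, its stopped variance is $O(s_t)$. Doob's inequality on the clock ranges $[2^lL_0,2^{l+1}L_0]$ bounds the failure probability by $O(1/(\eta^2L_0))$.

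On these events, for large $t_0$, we have $|n_t-Wz(s_t)|\le2\eta s_t$ for $t_0\le t\le\rho$. Hence $|u_t-w(s)|\le3\eta s$ for $t_0\le t<\rho$ and $s\in[s_t,s_{t+1}]$. By (2), $w_i<-4\eta s$ then implies $\dot w_i>0$, and $w_i>4\eta s$ implies $\dot z_i\le\eta$. Thus $z^s$ is a $4\eta$-path on $[0,1]$ for all $L_0\le s\le s_\rho$.

If $\rho$ were finite, Lemma 3(a) would give $|z(s_\rho)|\le(|b|+3)s_\rho/p$ and $|n_\rho|=O(\log\rho)\le\rho^{1/4}$. Together with the first event, this contradicts the definition of $\rho$. So $\rho=\infty$.

Lemma 6 now gives $\Phi(s)<\ell$ and $V(y(s))<V(y)+2\delta$ for all $s\ge L_0$. Therefore $y(s)$ never leaves the ball, and $Y=y$. ∎

**Proof of Theorem 2 for reversible networks.** For identical agents, $b$ is a constant vector, so $Wb=b$. The smallest eigenvalue of $W$ is $p-(1-p)\lambda$, which is nonnegative exactly when $p\ge p_c$.

If $p\ge p_c$, every equilibrium $y$ satisfies
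$$0\le(y-b)^\top A(y-b)=-b^\top\Pi(Wy-b).$$
Since $Wy\geq b$, this forces $Wy=b$. By Theorem 3(a), the run is a.s. harmless.

If $p<p_c$ and $W$ is invertible, apply Lemmas 7 and 5 with $S$ the set of all agents and $y=b$. They give $\liminf|w(s)|/s>0$ a.s. Since $w(s)\ge-o(s)$, we get $\liminf\sum_iw_i(s)/s>0$. This holds for every $x\neq x^*$, so by Lemma 4 the run is harmful. ∎

## D Directed Rings

Theorem 1 covers $p\ge1/2$, so assume that $p<1/2$. Divide $z$ and $w$ by the common value of the $b_i$. Fluid paths then obey
$$\dot{\bar w}_i=p\dot{\bar z}_i+(1-p)\dot{\bar z}_{i+1}-1.$$
This equation implies the following rule.

> **(R)** On any interval where $\bar w_{i+1}>0$, the coordinate $\bar w_i$ falls at unit speed until it reaches $0$, and then stays there. While it stays there, $\dot{\bar z}_i=1/p$ and $\dot{\bar w}_{i-1}\ge(1-2p)/p>0$.

Put $\Psi(v)\triangleq\sum_iv_i$. For $v\ge0$ with $v\ne0$, let $k(v)\le\lfloor m/2\rfloor$ be the largest number of pairwise nonadjacent agents $i$ with $v_i=0$.

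**Lemma 8.** *From every $v\ge0$ with $v\neq0$ there is a fluid path, and it is unique until $\bar w$ reaches the origin. While $\bar w\ne0$, the function $k(\bar w)$ is nondecreasing, and $\Psi(\bar w)$ has right derivative $k(\bar w)/p-m$.*

*Proof.* The zeros of $v$ split into maximal arcs $\{i,i-1,\dots,i-l+1\}$ with $v_{i+1}>0$. On a short time interval, the positive coordinates stay positive. Applying (R) repeatedly along an arc shows that the coordinates $i,i-2,\dots$ of the arc stay at zero with $\dot{\bar z}=1/p$, while its other coordinates become positive at once.

So exactly $\sum\lceil l/2\rceil=k(v)$ pairwise nonadjacent coordinates stay at zero, where the sum is over arcs. This description determines the path locally, and it does define a fluid path. Since fluid paths are Lipschitz, it extends uniquely until the origin is reached.

The columns of $W$ sum to one, which gives the derivative of $\Psi$. Finally, $k(\bar w)$ is locally constant to the right. It is also upper semicontinuous, because a small perturbation creates no new zeros. Hence it is nondecreasing. ∎

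**Proof of Theorem 2 for the directed ring.** If $p\ge p_c$, Lemma 8 shows that $\Psi(\bar w)$ cannot increase while it is positive. So every limit path has $\bar w\equiv0$, and the run is harmless by (3).

Now let $p<p_c$ and $mp\notin\mathbb Z$. Define
$$U\triangleq\{v\ge0:\ v\ne0,\ k(v)>mp\}.$$
This cone is nonempty, forward invariant, and relatively closed in the orthant without the origin. By Lemma 8, $\Psi$ rises at rate at least $c$ in $U$. Outside $U$ and away from the origin, it falls at a rate between $c$ and $m$.

Let $\nu(v)$ be the time at which the path from $v$ enters $U$, with $\nu(v)=\infty$ if it reaches the origin first. Put
$$\bar\nu\triangleq\min\{\nu,\ \Psi/(2m)\},\qquad\Lambda\triangleq\Psi-4m\bar\nu=\max\{\Psi-4m\nu,\ -\Psi\}.$$

We check that $\bar\nu$ is continuous. Let $v_l\to v\ne0$. On $[0,3\Psi(v)/(4m)]$, the paths from $v_l$ stay away from the origin for large $l$. By Lemma 3(b) and uniqueness, they converge uniformly to the path from $v$. Since $U$ is relatively closed, $\liminf\bar\nu(v_l)\ge\bar\nu(v)$.

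For the reverse inequality, only the case $\nu(v)<\Psi(v)/(2m)$ needs an argument. For small $\delta>0$, the function $\Psi$ has a positive increment over $[\nu(v),\nu(v)+\delta]$ along the path from $v$. The same is then true along the path from $v_l$ for large $l$. That path must have entered $U$, so $\nu(v_l)\le\nu(v)+\delta$.

Set $\Lambda(0)=0$, and extend $\Lambda$ to $\mathbb R^m$ by taking the positive part of its argument. Since $|\Lambda|\le\Psi$ on the orthant, $\Lambda$ is continuous. It is homogeneous of degree one, and it is positive on $U$.

Before a path enters $U$, the function $-\Psi$ rises at rate at least $c$, and $\Psi-4m\nu$ either equals $-\infty$ or rises at rate at least $3m$. Afterward, $\Lambda=\Psi$ rises at rate at least $c$. Lemma 5 therefore applies with $S$ the set of all agents. It gives $\liminf|w(s)|/s>0$ a.s., and the run is harmful as in Appendix C. ∎

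**Proof of Theorem 4.** By the preceding proof, a.s. every limit path has $\bar w(\tau)\ne0$ for all $\tau>0$. By Lemma 8, $\Psi(\bar w)$ is then convex, with slopes in the finite set
$$\Gamma=\{k/p-m:\ k=0,1,\dots,\lfloor m/2\rfloor\}.$$
Since $\bar w(0)=0$, the ratio $\bar\psi(\tau)\triangleq\Psi(\bar w(\tau))/\tau$ is nondecreasing. If it is constant on an interval, its value there belongs to $\Gamma$.

We claim that $\psi(s)\triangleq\Psi(w(s))/s$ converges. Otherwise, choose $\ell\notin\Gamma$ and $\ell'$ with $\liminf\psi<\ell'<\ell<\limsup\psi$. There are times $L_j<L_j'$ with $L_j\to\infty$ such that $\psi(L_j)=\ell$, $\psi(L'_j)=\ell'$, and $\psi\le\ell$ in between.

Pass to a limit path along a subsequence of $L_j$. By locally uniform convergence, $L_j'/L_j$ stays away from $1$. So $\bar\psi\le\ell=\bar\psi(1)$ on some interval $[1,1+\delta]$. Then $\bar\psi$ is constant there, which contradicts $\ell\notin\Gamma$.

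Hence $\psi$ converges, and every $\bar\psi$ is constant. The limit is therefore a positive element $k_x/p-m$ of $\Gamma$. By (3), this is the first assertion.

Finally, let $m$ be odd and fix a limit path. Suppose that $\bar w_i>0$ from some time on. By (R), eventually $\bar w_{i-1}=0$ and $\bar w_{i-2}>0$. Since $m$ is odd, repeating this step shows that $\bar w_{i-1}>0$ eventually, a contradiction. So every coordinate vanishes at some positive time.

Nor can $\bar w_i$ vanish identically. In that case, the description in the proof of Lemma 8 would give $\dot{\bar z}_i=1/p$ throughout. Then $\bar w_{i-1}>0$ on $(0,\infty)$, which we have just excluded.

Thus $\bar w_i(\tau)/\tau$ takes both the value $0$ and a positive value. By (3) and Theorem 1, this is the second assertion. ∎
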